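# Exact Reformulations of Dynamic Linear Programs: The Price of One State Variable

Claude

*Autonomous unpublished manuscript*

## PREFACE

The dynamic simplex method of Propoi and Krivonozhko [1] works with small matrices, whose orders are the number of constraints per step and the number of state variables. Both numbers describe how a model is written down. This paper asks whether rewriting the model, with new variables and a longer horizon, can reduce the second number while keeping the first small. Two families of examples show that in general it cannot.

## ABSTRACT

A reformulation of a dynamic linear programming (DLP) problem is another DLP problem whose feasible set is mapped exactly onto the original one by an affine map. Let it have $n'$ state variables, $m'$ constraints per step and $N$ scalar controls in all.

For every $n\ge1$ and every even $T\ge\max(n,4)$, we prove that there is a problem with $n$ state variables, one constraint per step, $r=\mathrm{poly}(n)$ controls per step and integer data of polynomial length, for which $n'<n$ forces $N\ge\frac12r^{cT/(m'+n')}$. Here $c>0$ is an absolute constant. A Dantzig–Wolfe reformulation with no state variables attains this exponent up to a constant factor.

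For every $n\ge2$ we also give an explicit, stationary, nondegenerate system with $n$ state variables and coefficients $0,\pm1$. On horizons $T$ divisible by $n$, the inequality $n'<n$ forces $N\ge2^{c_n\sqrt{T/(m'+n')}}$ with $c_n>0$.

Both bounds are unconditional and allow arbitrary real data in the reformulation.

## INTRODUCTION

For a DLP problem with $n$ state variables, $m$ constraints per step and horizon $T$, the dynamic simplex method replaces the basis by $T$ local bases of order $m$. At most $n$ basic columns are passed from one step to the next [1, Theorem 10.1], and updating the bases takes $O((m+n)^2T)$ operations. For a given horizon, the cost of an update thus depends on how small $m$ and $n$ can be made.

Suppose that the controls and their order in time are kept. The least state dimension of a system of linear equations is then given by classical realization theory (see [3]). New variables change the situation. Listing the extreme controls of a bounded problem, as in the decomposition principle [2], leaves one constraint and no state variables. Sometimes this is cheap. A unit of flow that climbs through $n+1$ levels and never descends has a natural model with $n$ state variables, but it has at most $(T+1)^n$ extreme controls. A reformulation may also run through the original horizon many times, in any order, and assemble each original control from many pieces.

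Such questions belong to the theory of extended formulations [4]. Its general lower bounds, such as [5], do not apply here, because our feasible sets have only $O(T)$ facets for fixed $n$. Formulations of bounded treewidth are constructed in [6]. The lower bounds in [7] concern the treewidth of an underlying 0/1 problem. The closest results restrict the formulation itself: exponential bounds for uncapacitated flow formulations [8], and bounds for semidefinite formulations with small blocks [9,10]. We know of no earlier result that separates consecutive state dimensions of linear programs by a superpolynomial factor.

We prove an exponential separation at every $n$, for reformulations with boundedly many constraints per step. Sections 3 and 4 determine the exponent up to an absolute constant. Sections 5 and 6 give a weaker bound for a single explicit stationary system.

Several ideas are borrowed. The splicing of trajectories comes from realization theory. The use of an expander and of an intermediate object of medium size follows resolution lower bounds [11]. Counting parameters against generic coefficients appears in [12], and the passage to integers is in the manner of [13]. Section 5 proves a variant of the escape of random matrix products from algebraic sets [17,18], using a spectral gap in the manner of Kesten [16].

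## 1. STATEMENT OF THE PROBLEM

We use the constraints of [1].

**Problem 1.1** Maximize a linear function of the control $u=\{u(0),\dots,u(T-1)\}$ subject to

$$x(t+1)=A(t)x(t)+B(t)u(t),\qquad x(0)=x^0, \tag{1.1}$$

$$G(t)x(t)+D(t)u(t)=f(t),\qquad u(t)\ge0\qquad(t=0,\dots,T-1). \tag{1.2}$$

The dimensions may depend on $t$, and a step may have no controls. Let $m$ be the largest number of equations in (1.2) at one step. Let $n$ be the largest dimension of $x(1),\dots,x(T-1)$, with $n=0$ if $T=1$. A terminal condition $x(T)=0$ stands for $n$ further steps, each with one constraint and no controls. A variable that merely accumulates the performance index is not counted as a state. The set of feasible controls is denoted by $\Omega$.

**Definition 1.1** A *reformulation* of Problem 1.1 is a system of the form (1.1), (1.2), with arbitrary real data and feasible set $\Omega'$, together with an affine map $\pi$ such that $\pi(\Omega')=\Omega$. Its parameters are written $m',n',T'$, its states $x'(\tau)$, and its scalar controls $w_1,\dots,w_N$. The number $N$ is its *size*.

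A reformulation therefore serves every linear performance index. The map $\pi$ need not respect the order of time. Letting it depend on the states would add nothing, since these are affine functions of $w$.

Logarithms are to base 2, and $\operatorname{supp}z$ is the set of nonzero coordinates of $z$.

## 2. PARTIAL CONTROLS

Write the original control as one vector $z$, and let

$$\Omega=\{z\ge0:Mz=h\}.$$

Assume that every coordinate of $z$ vanishes at some point of $\Omega$. This holds in both examples. Fix a reformulation.

**Lemma 2.1** *There are vectors $C_1,\dots,C_N\ge0$ such that $\pi(w)=\sum_iw_iC_i$ on $\Omega'$.*

*Proof* After the states are eliminated, $\Omega'$ is given by linear equations and $w\ge0$. Each coordinate of $\pi$ has minimum zero on $\Omega'$. By linear programming duality, it agrees on $\Omega'$ with a linear form in $w$ whose coefficients are the reduced costs of an optimal dual solution. These are nonnegative. ∎

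**Definition 2.1** For $0\le\tau\le T'$, the *partial control* $v_\tau(w)$ is the sum of the terms $w_iC_i$ belonging to the steps before $\tau$. The *residual space* $V_\tau$ is the affine hull of $\{Mv_\tau(w):w\in\Omega'\}$.

For $w\in\Omega'$ we have

$$0=v_0(w)\le v_1(w)\le\dots\le v_{T'}(w)=\pi(w). \tag{2.1}$$

There are at most $N+1$ different maps $v_\tau$, and $V_\tau$ depends only on the map. The spaces $V_0$ and $V_{T'}$ are single points.

**Lemma 2.2** *For $0<\tau<T'$, the dimension of $V_\tau$ is at most that of $x'(\tau)$.*

*Proof* Let $w,\tilde w\in\Omega'$ have the same state at time $\tau$. The control that follows $w$ before $\tau$ and $\tilde w$ from then on is feasible. Hence

$$M\big(v_\tau(w)+\pi(\tilde w)-v_\tau(\tilde w)\big)=h,$$

so that $Mv_\tau(w)=Mv_\tau(\tilde w)$.

Apply this near a relative interior point of $\Omega'$. Every direction parallel to $\Omega'$ that leaves $x'(\tau)$ unchanged also leaves $Mv_\tau$ unchanged. On the affine hull of $\Omega'$, the rank of the second map is therefore at most the rank of the first. ∎

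**Lemma 2.3** *Every vertex of $\Omega$ equals $\pi(w)$ for some $w\in\Omega'$ with at most $m'+n'$ positive components at each step.*

*Proof* The preimage of the vertex is a nonempty face of $\Omega'$. Since $\Omega'$ lies in the nonnegative orthant, this face contains a vertex $w$.

Suppose $w$ has more than $m'+n'$ positive components at some step. Then a nonzero variation of these components preserves the constraints of that step and, unless the step is the last, the next state. Small multiples of this variation of either sign are feasible. This is impossible at a vertex. ∎

In particular $m'+n'\ge1$ whenever $\Omega$ has a nonzero vertex.

## 3. PROBLEM WITH A FIXED TERMINAL STATE

**Problem 3.1** The constraints are

$$x(t+1)=x(t)+B(t)u(t),\qquad x(0)=x(T)=0,$$

$$u_1(t)+\dots+u_r(t)=1,\qquad u(t)\ge0,$$

where $x(t)\in\mathbb R^n$.

The next theorem also covers reformulations that keep $n$ or more state variables at a few times.

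**Theorem 3.1** *There are an absolute constant $c>0$ and integers $r=r(n)\ge2$, bounded by a polynomial in $n$, with the following property. Let $n\ge1$ and let $T\ge\max(n,4)$ be even. There are integer matrices $B(t)$, with entries of $\mathrm{poly}(n,T)$ bits, such that every reformulation of Problem 3.1 satisfies*

$$N\ \ge\ \tfrac12\,r^{\,cT/((K+1)(m'+n'))}. \tag{3.1}$$

*Here $K$ is the number of times $0<\tau<T'$ at which $x'(\tau)$ has dimension at least $n$. In particular, $K=0$ if $n'<n$.*

We describe the matrices, prove three lemmas, and then deduce the theorem.

There is a constant $\kappa\in(0,1]$ such that, for every even $T\ge4$, some cubic graph on $T$ nodes has at least $\kappa|S|$ edges leaving each set $S$ of at most $T/2$ nodes. For large $T$ see [14]; for the finitely many other values any connected cubic graph will do. Take such a graph on $\{0,\dots,T-1\}$. Its edge set $E$ has $3T/2$ elements. Write $e^-<e^+$ for the ends of an edge $e$, and put

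$$q=\lceil(7n)^{9/\kappa}\rceil,\qquad r=q^3.$$

To each edge $e$ and each label $a\in\{1,\dots,q\}$ attach a vector $\beta(e,a)\in\mathbb R^n$, to be chosen below. The controls of step $t$ correspond to the $q^3$ labellings $\lambda$ of the three edges at $t$. The column of $B(t)$ for $\lambda$ is

$$\sum_{e:\,e^-=t}\beta(e,\lambda_e)-\sum_{e:\,e^+=t}\beta(e,\lambda_e).$$

We write $Mz=(y,x)\in\mathbb R^T\times\mathbb R^n$, where $y_t=\sum_iu_i(t)$ and $x=\sum_tB(t)u(t)$.

A labelling $\sigma$ of all edges selects one control at every step. Let $z^\sigma$ be the resulting 0/1 vector. The two contributions of each edge cancel, so $z^\sigma\in\Omega$. It is a vertex because $\Omega$ lies in the unit cube. If $0\le v\le z^\sigma$ and $Mv=(y,x)$, then

$$x=\sum_{e\in E}\delta_e(y)\,\beta(e,\sigma_e),\qquad \delta_e(y)=y_{e^-}-y_{e^+}. \tag{3.2}$$

**Definition 3.1** A *pattern* is a set $P$ of pairs $(e,a)$ with distinct edges. An affine space $V\subseteq\mathbb R^{T+n}$ *admits* $P$ if it contains a point $(y,x)$ with

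$$x=\sum_{(e,a)\in P}\delta_e(y)\beta(e,a),\qquad\delta_e(y)\ne0\ \text{ for all }(e,a)\in P. \tag{3.3}$$

Sets $P_1,\dots,P_L$ form a *chain* if each $P_i$ has an element $p_i$, called its *pivot*, that lies in no later set.

The first lemma is a standard kind of bound in extremal set theory (compare [15]).

**Lemma 3.1** *A finite family of sets, each of size at most $s$, that contains no chain of length $L$ has at most $\binom{L-1+s}{s}$ members.*

*Proof* Use induction on $L+s$. If no member is nonempty, the bound is clear; this covers $L=1$ and $s=0$. Otherwise choose an element $p$ of a member $P$.

The members that avoid $p$ contain no chain of length $L-1$, since $P$ could be placed in front of it. The members that contain $p$, after $p$ is deleted, have size at most $s-1$ and contain no chain of length $L$. The total is at most

$$\binom{L-2+s}{s}+\binom{L-2+s}{s-1}=\binom{L-1+s}{s}.\qquad∎$$

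From now on let $L=n(T+n)+1$. Let $\nu=nq|E|$ be the total number of coordinates of the vectors $\beta(e,a)$.

**Lemma 3.2** *There is a nonzero polynomial $R$ in $\nu$ variables, of degree at most $2^{\mathrm{poly}(n,T)}$, with the following property. If $R(\beta)\ne0$, then no affine space of dimension at most $n-1$ admits all the patterns of a chain of length $L$.*

*Proof* Fix a chain $P_1,\dots,P_L$ and its pivots $p_j=(e_j,a_j)$. The pivots are distinct. Suppose that a space $V$ of dimension at most $n-1$ admits every $P_i$.

Write $V$ as the image of an affine map $\mathbb R^{n-1}\to\mathbb R^{T+n}$. Let $\theta^i\in\mathbb R^{n-1}$ be mapped to a point $(y^i,x^i)$ that satisfies (3.3) for $P_i$. Take as parameters the coefficients of this map, the vectors $\theta^i$, and all $\beta(p)$ for which $p$ is not a pivot. The number of scalar parameters is

$$n(T+n)+(n-1)L+(\nu-nL)=\nu-1. \tag{3.4}$$

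The coordinates of $y^i$ and $x^i$ are polynomials of degree at most 2 in them. Equations (3.3) take the form

$$\sum_{j=1}^L\Delta_{ij}\,\beta(p_j)=x^i-\sum_{(e,a)\in P_i\setminus\{p_1,\dots,p_L\}}\delta_e(y^i)\beta(e,a),$$

where $\Delta_{ij}=\delta_{e_j}(y^i)$ if $p_j\in P_i$, and $\Delta_{ij}=0$ otherwise.

The matrix $\Delta$ is upper triangular with nonzero diagonal. By Cramer's rule, $\beta=F/F_0$ with $F_0=\det\Delta\ne0$. Here $F_0$ and the $\nu$ components of $F$ are polynomials in the parameters. They have degree at most $\mu=2L+1$ and depend only on the chain and its pivots.

Put $\omega=(2\mu\nu)^\nu$ and consider the linear map $Q\mapsto F_0^{\omega}Q(F/F_0)$. It takes polynomials of degree at most $\omega$ in $\nu$ variables to polynomials of degree at most $\mu\omega$ in $\nu-1$ variables. The first space has dimension at least

$$(\omega/\nu)^\nu=(2\mu)^\nu\omega^{\nu-1},$$

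while the second has dimension at most $(2\mu\omega)^{\nu-1}$. So the kernel contains some $Q\ne0$. This $Q$ vanishes at every $\beta$ for which such a space $V$ exists.

Let $R$ be the product of these polynomials over all chains and choices of pivots. There are at most $((q+1)^{|E|}|E|)^L$ factors, which gives the degree bound. ∎

A nonzero polynomial $R$ cannot vanish on the whole grid $\{0,\dots,\deg R\}^\nu$. Choose $\beta$ in this grid with $R(\beta)\ne0$. The matrices $B(t)$ then have integer entries of polynomial length. The rest of the proof uses only $R(\beta)\ne0$, so it also applies to almost every real $\beta$.

Call a vector $v$ *balanced* if $T/3\le|\operatorname{supp}v|\le2T/3$. Let $\sigma$ be a uniformly random labelling.

**Lemma 3.3** *Let $V$ be an affine space of dimension at most $n-1$. The probability that some balanced $v$ satisfies $0\le v\le z^\sigma$ and $Mv\in V$ is at most $q^{-\kappa T/6}$.*

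*Proof* We have $L-1\le2nT$. By Lemmas 3.1 and 3.2, the number of patterns admitted by $V$ is at most

$$\binom{L-1+|E|}{|E|}\le\big(3(1+4n/3)\big)^{3T/2}\le(7n)^{3T/2}\le q^{\kappa T/6}.$$

Suppose that $v$ exists, and let $Mv=(y,x)$. The support of $y$ has the same size as that of $v$. At least $\kappa T/3$ edges leave this support, and $\delta_e(y)\ne0$ on each of them. By (3.2), $V$ admits the pattern $\{(e,\sigma_e):\delta_e(y)\ne0\}$, which has at least $\kappa T/3$ elements.

A fixed pattern of that size agrees with $\sigma$ with probability at most $q^{-\kappa T/3}$. Summing over the admitted patterns gives the bound. ∎

*Proof of Theorem 3.1* Put $b=(K+1)(m'+n')$. For every $\sigma$, choose a preimage $w^\sigma$ of $z^\sigma$ as in Lemma 2.3. Call $\tau$ *narrow* if $\dim V_\tau\le n-1$. The times $0$ and $T'$ are narrow, and by Lemma 2.2 at most $K$ times are not. For each $\sigma$ one of two cases occurs.

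*Case 1: $v_\tau(w^\sigma)$ is balanced at some narrow time.* There are at most $N$ nonzero maps $v_\tau$. By (2.1) and Lemma 3.3, this case has probability at most $Nq^{-\kappa T/6}$.

*Case 2: it is balanced at no narrow time.* The size of the support rises from $0$ to $T$. So between two consecutive narrow times it rises from less than $T/3$ to more than $2T/3$. At most $K+1$ steps lie between these times, and they contain at most $b$ positive components of $w^\sigma$. Hence some $C_i$ has a support of size $s>T/(3b)$ contained in $\operatorname{supp}z^\sigma$.

For a fixed $C_i$, this inclusion is either impossible or prescribes the labels of all edges at $s$ distinct nodes. These are at least $3s/2$ edges. So this case has probability at most $Nq^{-T/(2b)}$.

Adding the two cases gives $1\le2Nq^{-\kappa T/(6b)}$. This is (3.1) with $c=\kappa/18$. ∎

## 4. CONNECTION WITH THE DECOMPOSITION PRINCIPLE

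The exponent in (3.1) is attained by applying the Dantzig–Wolfe construction [2] to groups of steps.

**Theorem 4.1** *For any matrices $B(t)$ and any integers $K\ge0$ and $p\ge n$, Problem 3.1 has a reformulation with $K+1$ steps, $m'+n'\le3p$ and*

$$N\le(K+1)\,p\;r^{\lceil T/((K+1)p)\rceil}.$$

*For $K=0$ it has no state variables.*

*Proof* Divide the original steps into at most $(K+1)p$ groups, each with at most $\lceil T/((K+1)p)\rceil$ steps. For each group, introduce a nonnegative weight for every way of selecting one control at each of its steps. Require these weights to sum to one. The resulting convex combinations fill exactly the product of the simplices of that group.

Assign at most $p$ groups to each of $K+1$ new steps. Let the state accumulate $\sum_tB(t)u(t)$, and impose the terminal condition by $n$ more constraints at the last step. Then $m'\le p+n$ and $n'\le n$. If $K=0$, there is no intermediate state. ∎

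Thus, for the problems of Theorem 3.1 and with at least $2n$ constraints allowed per step, keeping $n-1$ state variables gives the same order of exponent as keeping none.

## 5. AUXILIARY RANDOM WALK

The first example uses generic coefficients and degenerate vertices. For an explicit system, the parameter count (3.4) must be replaced by a property of matrix products, which we now establish.

Let $n\ge2$. Let $U_i\in SL_n(\mathbb R)$ be the matrix that adds coordinate $i$ to coordinate $i+1$, with indices modulo $n$. For independent uniform bits $\sigma_{j,i}$ put

$$g_j=U_n^{\sigma_{j,n}}\cdots U_1^{\sigma_{j,1}}\qquad(j=1,\dots,J). \tag{5.1}$$

Let $\mathcal X$ be the space of real $n^2\times n^2$ matrices. Divide each such matrix into $n$ strips of $n$ rows. An $n\times n$ matrix acts on $\mathcal X$ by multiplying every strip on the left. For fixed $S_1,\dots,S_J\in\mathcal X$ define

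$$X_1=S_1,\qquad X_{j+1}=g_jX_j+S_{j+1}. \tag{5.2}$$

**Definition 5.1** A *flat* is the common zero set in $\mathcal X$ of a family of polynomials of degree at most $n^2$. Its *height* is the dimension of the space of functions obtained by restricting all polynomials of degree at most $n^2$ to it. A flat is *invariant* if $SL_n(\mathbb R)$ preserves it.

Intersections of flats are flats. Invertible affine maps preserve flats and their heights. A flat properly contained in another has smaller height, and only the empty flat has height zero. All heights are at most the height $H=H(n)$ of $\mathcal X$.

**Definition 5.2** Suppose that $X_j\in W$. An index $p<j$ is *critical* for $(j,W)$ if replacing $g_p$ alone by some element of $SL_n(\mathbb R)$ moves $X_j$ out of $W$. Let $\mathcal A(j,W,k)$ be the event that $X_j\in W$ and at least $k$ indices are critical.

**Theorem 5.1** *There is $\gamma\in(0,1)$, depending only on $n$, such that*

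$$\Pr\mathcal A(j,W,dk)\le9J^2\gamma^{k/2^d}$$

*for all $S_1,\dots,S_J$, all $j\le J$, all integers $k\ge1$ and $d\ge0$, and every flat $W$ of height at most $d$.*

The proof rests on a spectral gap. On square-summable real functions on the set of flats, define $(\mathsf Pf)(W)=\mathbb E f(g_1W)$. This operator is the identity on functions supported on invariant flats. It also preserves the space of functions supported on the other flats.

**Lemma 5.1** *On the latter space, $\|\mathsf P\|\le\gamma$ for some $\gamma=\gamma(n)\in(0,1)$.*

*Proof* Let $f$ belong to this space, with $\|f\|=1$ and $\|\mathsf Pf\|^2=1-\varepsilon^2$. Then $\mathbb E\|f\circ g_1-\mathsf Pf\|^2=\varepsilon^2$. The matrix $g_1$ takes each of the values $I,U_1,\dots,U_n$ with probability at least $2^{-n}$. Hence $\|f\circ U_i-f\|\le2^{1+n/2}\varepsilon$.

Let $e_{ab}$ denote the matrix units. Every $I+e_{ab}$ with $a\ne b$ is one of the $U_i$ or an iterated commutator of them. The triangle inequality gives

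$$\|f\circ(I+2e_{ab})-f\|\le\alpha\varepsilon, \tag{5.3}$$

where $\alpha$ depends only on $n$.

Fix $a<b$ and consider the copy of $SL_2(\mathbb R)$ on these two coordinates. Let $\mathcal W_{ab}$ be the family of flats that this copy does not preserve. The copy permutes $\mathcal W_{ab}$.

For $W\in\mathcal W_{ab}$, the condition $gW\subseteq W$ is given by polynomial equations in $g$. It implies $gW=W$, because the heights agree. The stabilizer of $W$ is thus a proper algebraic subgroup of $SL_2(\mathbb R)$. It has finitely many components and dimension at most 2, so it has a solvable subgroup of finite index.

The matrices $I+2e_{ab}$ and $I+2e_{ba}$ freely generate a free group [19]. The stabilizer of $W$ in this group is free and has a solvable subgroup of finite index. It is therefore trivial or cyclic. Join each flat in $\mathcal W_{ab}$ to its images under the two generators. The resulting multigraph is 4-regular. The fundamental group of each component is such a stabilizer, so each component has at most one cycle. We can therefore orient the edges so that every outdegree is at most one.

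For an edge $W\to W'$ we have

$$2|f(W)f(W')|\le\sqrt3\,f(W)^2+f(W')^2/\sqrt3.$$

When these inequalities are summed, each $f(W)^2$ receives a coefficient of at most $2\sqrt3$. Together with (5.3), this gives

$$(4-2\sqrt3)\sum_{W\in\mathcal W_{ab}}f(W)^2\le\sum_{\text{edges}}\big(f(W)-f(W')\big)^2\le2\alpha^2\varepsilon^2.$$

The copies of $SL_2(\mathbb R)$ generate $SL_n(\mathbb R)$, so the families $\mathcal W_{ab}$ cover all non-invariant flats. Summing over $a<b$ bounds $\varepsilon$ below by a positive number depending only on $n$. ∎

*Proof of Theorem 5.1* Fix $k$ and use induction on $d$. For $d=0$ the flat is empty. Let $d\ge1$, and let $\varepsilon=9J^2\gamma^{k/2^{d-1}}$ be the bound for $d-1$. The bound to be proved is $3J\sqrt\varepsilon$, so we may assume $\varepsilon<1$.

Call a flat $W'$ of height at most $d$ *heavy at $i$* if

$$\Pr\mathcal A(i,W',(d-1)k)>2\sqrt\varepsilon.$$

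If these events occur for two distinct flats $W'$ and $W''$, then so does $\mathcal A(i,W'\cap W'',(d-1)k)$. The intersection has height at most $d-1$, so this has probability at most $\varepsilon$.

Suppose that $\lceil\varepsilon^{-1/2}\rceil$ flats are heavy at $i$, and put $\zeta=\lceil\varepsilon^{-1/2}\rceil\sqrt\varepsilon\in[1,2)$. By inclusion–exclusion, the union of their events has probability at least $2\zeta-\zeta^2/2>1$, which is impossible. Hence at most $\varepsilon^{-1/2}$ flats are heavy at $i$.

Now pull $W$ backwards by setting

$$W_j=W,\qquad W_p=g_p^{-1}(W_{p+1}-S_{p+1}).$$

Let $a_i$ be the number of indices $p\in\{i,\dots,j-1\}$ for which $W_p$ is not invariant. We claim that for every fixed flat $W'$,

$$\Pr(W_i=W',\ a_i\ge k)\le\gamma^k. \tag{5.4}$$

Let $\Lambda$ multiply a function by $\gamma^{-1}$ on non-invariant flats and by 1 on invariant ones. By Lemma 5.1, $\|\Lambda\mathsf P\|\le1$. Translation by $-S_{p+1}$ permutes the flats, so it induces an isometry. Starting from the indicator of the single flat $W$, apply this isometry and then $\Lambda\mathsf P$, for $p=j-1,\dots,i$. The result has norm at most one, and its value at $W'$ is $\mathbb E[\gamma^{-a_i}\mathbf 1\{W_i=W'\}]$. This proves (5.4).

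Suppose that $\mathcal A(j,W,dk)$ occurs. Then $X_p\in W_p$ for all $p\le j$. If $p$ is critical, some $gX_p$ lies outside $W_p$, so $W_p$ is not invariant. Let $i$ be the $k$-th critical index from the end. Then $a_i\ge k$. The critical indices before $i$ are also critical for $(i,W_i)$, so $\mathcal A(i,W_i,(d-1)k)$ occurs.

For a fixed $i$, the pair $(W_i,a_i)$ depends only on $g_i,\dots,g_{j-1}$. For a fixed $W'$, the event $\mathcal A(i,W',(d-1)k)$ depends only on $g_1,\dots,g_{i-1}$. By independence, the non-heavy values of $W_i$ contribute a probability of at most $2\sqrt\varepsilon$. By (5.4), the heavy values contribute at most $\varepsilon^{-1/2}\gamma^k\le\sqrt\varepsilon$. Summing over $i$ gives $3J\sqrt\varepsilon$. ∎

## 6. STATIONARY PROBLEM

**Problem 6.1** Let $n\ge2$, $T=nJ$ and $x(0)=(1,\dots,1)$. The constraints are

$$x(t+1)=\big(x_2(t)+u_1(t),\ x_3(t),\ \dots,\ x_n(t),\ x_1(t)\big),$$

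$$u_1(t)+u_2(t)=x_1(t),\qquad u(t)\ge0.$$

For $n=2$ the state equation reads $x(t+1)=(x_2(t)+u_1(t),\,x_1(t))$.

**Theorem 6.1** *For each $n\ge2$ there is $c_n>0$ such that every reformulation of Problem 6.1 with $n'<n$ satisfies*

$$N\ge2^{\,c_n\sqrt{T/(m'+n')}}.$$

We first bring the problem to the form of Section 5. Put $a(t)=u_1(t)+u_2(t)$, and let variables with negative arguments be zero. Eliminating the states gives the system $Mz=h$:

$$a(t)-a(t-n)-u_1(t-1)=h(t), \tag{6.1}$$

where $h(t)=1$ for $t<n$ and $h(t)=0$ otherwise.

The earlier controls determine $a(t)\ge1$, and $u_1(t)$ then ranges over $[0,a(t)]$. Thus $\Omega$ has dimension $T$, and so $N\ge T$. Every feasible control has a positive component at each step, so all basic feasible controls are nondegenerate. They are the vectors $z^\sigma$, for $\sigma\in\{0,1\}^T$, defined by $u_1(t)=\sigma_ta(t)$. Choose preimages $w^\sigma$ by Lemma 2.3, and let $\sigma$ be uniformly random.

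Divide the original horizon into $J$ consecutive *blocks* of $n$ steps. Write $\sigma_{j,i}$ for the $i$-th bit of block $j$. A vector *touches* a block if it has a nonzero coordinate there.

Let $v\ge0$ have its support in $\operatorname{supp}z^\sigma$. Let $a_j\in\mathbb R^n$ consist of its values $a(t)$ in block $j$, and let $s_j$ be block $j$ of $Mv$. Define $\xi_j=\xi_j(v)$ by

$$\xi_{j,1}=a_{j,1},\qquad\xi_{j,i}=a_{j,i}-\sigma_{j,i-1}a_{j,i-1}\quad(2\le i\le n).$$

Equivalently, $a_j=U_{n-1}^{\sigma_{j,n-1}}\cdots U_1^{\sigma_{j,1}}\xi_j$. In particular, $\xi_j\ne0$ exactly when $v$ touches block $j$. The left side of (6.1) gives $\xi_{j+1}=U_n^{\sigma_{j,n}}a_j+s_{j+1}$. Hence

$$\xi_1=s_1,\qquad\xi_{j+1}=g_j\xi_j+s_{j+1}, \tag{6.2}$$

with $g_j$ as in (5.1).

The next lemma uses $n+1$ partial controls at once. Their residual spaces supply only $n^2-1$ parameters, while the vanishing of $n$ differences on a block imposes $n^2$ equations.

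**Lemma 6.1** *Let $n'<n$, and let $k$ be a positive multiple of $H$. Fix times $\tau_0<\dots<\tau_n$ and a block $j$, and put $v^i=v_{\tau_i}(w^\sigma)-v_{\tau_0}(w^\sigma)$. The probability that both of the following hold is at most $9n^2J^2\gamma^{k/(H2^H)}$:*

*(a) $v^n$ does not touch block $j$;*

*(b) for each $i=1,\dots,n$, at least $k$ blocks before $j$ are touched by $v^i$ but not by $v^{i-1}$.*

*Proof* By Lemma 2.2, each $V_{\tau_i}$ is an affine image of $\mathbb R^{n-1}$. Collect the $(n+1)(n-1)$ parameters, and one more coordinate equal to 1, into a vector $\theta\in\mathbb R^{n^2}$. There are then matrices $S_p\in\mathcal X$, independent of $\sigma$, and a vector $\theta=\theta(\sigma)\ne0$ such that $S_p\theta$ consists of the $p$-th blocks of $Mv^1,\dots,Mv^n$. By (5.2) and (6.2),

$$X_p\theta=\big(\xi_p(v^1),\dots,\xi_p(v^n)\big).$$

Assume (a) and (b). Since $0=v^0\le v^1\le\dots\le v^n$, we have $X_j\theta=0$. Thus $X_j$ has some rank $\rho<n^2$. The set $W$ of matrices of rank at most $\rho$ is a flat. We show that at least $k$ indices are critical for $(j,W)$.

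Choose a nonzero row vector $\eta=(\eta_1,\dots,\eta_n)$, with $\eta_i\in\mathbb R^n$, such that $\eta X_j=0$. Let $i$ be the largest index with $\eta_i\ne0$. Take any block $p<j$ touched by $v^i$ but not by $v^{i-1}$, and put $\Gamma=g_{j-1}\cdots g_p$.

Since $n\ge2$, there is a column $\phi$ that is not a multiple of $\xi_p(v^i)$ and satisfies $\eta_i\Gamma\phi\ne0$. Choose a row $\psi$ with $\psi\phi=0$ and $\psi\xi_p(v^i)\ne0$. Replace $g_p$ by $g_p(I+\varepsilon\phi\psi)\in SL_n(\mathbb R)$. This changes $X_j$ to $X_j+\varepsilon Y$, where $Y=(\Gamma\phi\psi)X_p$. We have

$$\eta Y\theta=\sum_{l=1}^n(\eta_l\Gamma\phi)\big(\psi\xi_p(v^l)\big)=(\eta_i\Gamma\phi)\big(\psi\xi_p(v^i)\big)\ne0,$$

because $\eta_l=0$ for $l>i$ and $\xi_p(v^l)=0$ for $l<i$.

Choose bases in which $X_j=\operatorname{diag}(I_\rho,0)$, with $\theta$ the $(\rho+1)$-th basis vector of the domain and $\eta$ the $(\rho+1)$-th coordinate function of the target. The leading minor of order $\rho+1$ of $X_j+\varepsilon Y$ is $\varepsilon\,\eta Y\theta+O(\varepsilon^2)$. It is nonzero for small $\varepsilon\ne0$. So $p$ is critical, and (b) supplies $k$ such indices.

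Apply Theorem 5.1, with $d=H$ and $k/H$ in place of $k$, to each of the $n^2$ possible values of $\rho$. ∎

*Proof of Theorem 6.1* Choose a multiple $k$ of $H$ such that

$$k\ge(m'+n')\log(4N),\qquad (N+1)^{n+1}J\cdot9n^2J^2\gamma^{k/(H2^H)}\le\tfrac12.$$

Since $J\le N$ and $N\ge2$, we can do so with $k\le\alpha_n(m'+n')\log N$, where $\alpha_n$ depends only on $n$.

A fixed support of size $s$ lies in $\operatorname{supp}z^\sigma$ with probability at most $2^{-s}$. So, with probability at least $3/4$, every $C_i$ with $w_i^\sigma>0$ has at most $\log(4N)$ nonzero coordinates. In that case the contribution of each step of the reformulation touches at most $k$ blocks.

There are at most $(N+1)^{n+1}J$ different events of the kind in Lemma 6.1. Their union has probability at most $1/2$. Fix a $\sigma$ that avoids this union and has the preceding property. Say that an interval of steps $[\tau,\tau')$ touches a block if $v_{\tau'}(w^\sigma)-v_\tau(w^\sigma)$ does. We claim:

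> (∗) An interval that touches at least $2nk$ blocks before $j$ also touches block $j$.

Let the interval start at $\tau_0$. For $i=1,\dots,n$, let $\tau_i$ be the first time at which $[\tau_0,\tau_i)$ touches at least $2ik$ blocks before $j$. At that time it touches fewer than $(2i+1)k$ of them. Hence (b) holds, and so (a) fails. This proves (∗).

Now form $Q=\lfloor J/(6nk)\rfloor$ consecutive segments of $6nk$ blocks each. Suppose an interval touches every block of a segment. Its shortest initial part that touches $2nk$ of these blocks touches fewer than $2nk+k$ of them. So the remaining part also touches at least $2nk$. By (∗), each of the two parts touches every block of the next segment, if there is one.

The whole interval $[0,T')$ touches all blocks. Splitting once for each segment gives $2^Q$ disjoint intervals, each containing a positive component of $w^\sigma$. Thus $Q\le\log N$, and

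$$T=nJ<6n^2k(\log N+1)\le12n^2\alpha_n(m'+n')(\log N)^2.\qquad∎$$

## 7. EVALUATION OF THE BOUNDS

Both examples have one constraint per step, so the matrices handled by the dynamic simplex method have orders independent of $T$. The theorems show what an attempt to shrink these matrices costs.

**Consequence 7.1** *Fix $n$, and consider reformulations of size polynomial in $T$.*

*(a) For the problems of Theorem 3.1, $n'<n$ requires $m'$ of order at least $T/\log T$. This order suffices even with $n'=0$.*

*(b) For the same problems, if $m'$ and $n'$ are bounded, the number of times with at least $n$ state variables is of order at least $T/\log T$. This order is attained.*

*(c) For Problem 6.1, $n'<n$ requires $m'$ of order at least $T/(\log T)^2$.*

*Proof* Put $\log N=O(\log T)$ in Theorems 3.1 and 6.1. For attainment use Theorem 4.1, first with $K=0$ and $p$ of order $T/\log T$, and then with $p=n$ and $K$ of order $T/\log T$. ∎

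The results have three limits.

1. They concern exact reformulations, which serve all linear performance indices. They do not cover approximations or a single given index, and they are not lower bounds on the running time of arbitrary algorithms.
2. The integer coefficients in Theorem 3.1 are shown to exist but are not written down.
3. The constant $c_n$ in Theorem 6.1 decreases very rapidly with $n$, and we have not shown that the square root is sharp. Listing the vertices gives the upper bound $2^T$.

## CONCLUSION

The state dimension that governs the dynamic simplex method cannot in general be lowered by an exact reformulation of polynomial size with boundedly many constraints per step. This holds at every value of $n$, and for $n\ge2$ it holds already for a stationary system with coefficients $0,\pm1$. For the problems of Theorem 3.1, the Dantzig–Wolfe construction is optimal up to a constant factor in the exponent once a single state variable is given up.

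It remains open whether Problem 6.1 also requires size exponential in $T$ when $n'<n$ and $m'$ is bounded.
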